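# Sharp Limits on the Synchronization of Contracting Systems Driven by Common Shot Noise

Claude

*Autonomous unpublished manuscript*

## Summary

Consider a smooth, possibly time-varying system with bounded derivatives that contracts at rate $\alpha$ in a state-dependent metric with bounds $\underline m<\overline m$. Put $T=\log(\overline m/\underline m)/(2\alpha)$. We determine the worst-case rate at which two copies of such a system approach each other under the same additive shot noise, with intensity $\lambda$ and bounded, nonzero, i.i.d. jumps.

In dimension two and higher, for every such jump law, the supremum of the top Lyapunov exponent is exactly $\alpha(\lambda T-1)$. Thus all these systems synchronize when $\lambda T<1$, and some time-periodic ones are chaotic when $\lambda T>1$.

Scalar systems always synchronize, even if white noise is added. If the noise has mean $b\ne0$ and variance $\sigma^2$ per unit time, the slowest rate is asymptotic to $2\pi^2\sigma^2/(b^2T^2)$ as $\sigma/|b|\to0$ with the jump law fixed. For centered jumps, the slowest rate stays bounded away from zero as $\lambda\to\infty$.

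## 1 Introduction

### 1.1 Motivation and Related Work

Han and Chung 2021 [1] extended stochastic contraction theory [2, 3, 4] to shot and Lévy noise. They compare a perturbed trajectory with a nominal one, conditionally on the number of jumps. Their shot noise bound decays at the nominal rate, and they explain this by viewing each jump as a change of initial condition. They also liken the time between jumps to a dwell time.

This suggests a question that their comparison does not address. *If two copies of the system receive the same jumps, how much of the nominal rate survives, and is a dwell-time condition really needed?* In a state-independent metric the noise cancels and the whole rate survives; see Tabareau and Slotine 2013 [5]. In a state-dependent metric, a common jump changes the distance between the copies.

Koo, Lee and Shim 2026 [6] and Wu 2026 [7] give differential conditions for contraction under common white noise in a specified metric. For jumps, the counting argument used for switched systems [8, 9] gives a sufficient condition. We know of no result showing that it is necessary for additive noise, or describing what happens after it fails.

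Chaos caused by kicks or noise has been studied near limit cycles [10, 11, 12] and in kicked oscillators with pointwise stable Jacobians [13]. The systems considered here are globally contracting. For scalar systems, synchronization by noise is well known under various hypotheses [14, 15, 16], with rates that depend on the particular drift. Our goal is the optimal rate given only the contraction certificate.

### 1.2 Contributions

We obtain three results for the class of systems in Definition 1.

1. In dimension $n\ge2$, the counting bound is optimal for every bounded jump law without an atom at zero, both almost surely and in mean square (Theorem 1). The extremal systems are time-periodic.
2. In every dimension and at every shot noise intensity, volumes contract on average at an explicit positive rate (Theorem 2).
3. For scalar systems, we find the slowest synchronization rate, with its exact constant, when the mean of the noise dominates its fluctuations. Centered jumps cannot drive this rate to zero as their intensity grows (Theorem 3).

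Several tools are borrowed. The relation between volume contraction and entropy production is due to Baxendale 1989 [17] and Ruelle 1997 [18]; see also [19]. Lemma 2 adapts the splitting argument of Dubins and Freedman 1966 [14]. Randomness was used to control tangent directions near folds by Blumenthal, Xue and Young 2017 [20]. The squared cosine as a minimizer of Fisher information is classical [21]. The main new ingredients are the transit estimate of Lemma 5, its use in the proof of Theorem 3, and the construction in Section 5.1.

### 1.3 Paper Organization

Sections 2 and 3 give the notation, the setup and three preparatory lemmas. Section 4 states the theorems and proves the bounds valid for all systems. Section 5 constructs the systems that show sharpness, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Terminology and Mathematical Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. For a vector field $f(t,x)$, put $F=\nabla_xf$ and $\dot G=\partial_tG+\nabla_xG\cdot f$. The translate of a density $p$ is $p^z=p(\cdot-z)$, and $\mathrm{KL}$ denotes relative entropy.

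### 2.2 Poisson and Lévy Processes

The noise is
$$L(t)=\gamma W(t)+\sum_{i\le N(t)}\xi_i .$$
Here $W$ is a standard Brownian motion, $N$ is a Poisson process of intensity $\lambda>0$, and the $\xi_i$ have law $\nu$. All of these are independent. In dimension one, put
$$b=\lambda\int z\,\nu(dz),\qquad \sigma^2=\gamma^2+\lambda\int z^2\,\nu(dz),\qquad \mu(dz)=\frac{\gamma^2\delta_0(dz)+\lambda z^2\nu(dz)}{\sigma^2}.$$
The probability measure $\mu$ is the normalized measure in Kolmogorov's form of the Lévy–Khintchine formula.

### 2.3 Useful Results

For densities $p,\tilde p$ and a bounded function $\psi$, Pinsker's inequality and the entropy inequality state that
$$\|\tilde p-p\|_1^2\le2\,\mathrm{KL}(\tilde p\|p),\qquad \int\psi\tilde p\le \mathrm{KL}(\tilde p\|p)+\int(e^\psi-1)p. \tag{1}$$
We also use the martingale law of large numbers: if the events $E_j\in\mathcal F_{j+1}$ are adapted to a filtration, then the averages of $1_{E_j}-\mathbb P(E_j\mid\mathcal F_j)$ tend to zero almost surely.

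## 3 Problem Setup

### 3.1 System Dynamics and Assumptions

We study
$$dx_t=f(t,x_t)\,dt+dL(t),\qquad x_t\in\mathbb R^n. \tag{2}$$
Its flow is $\Phi_{s,t}$, and the nominal flow of $\dot y=f(t,y)$ is $\phi_{s,t}$. Random initial states are independent of the noise.

**Assumption 1 (Noise).** The law $\nu$ is concentrated on $\{0<|z|\le\eta\}$. If $n\ge2$, then $\gamma=0$.

**Definition 1 (Contracting Class).** Fix $\alpha>0$ and $C>1$. The class $\mathcal C_n$ consists of the vector fields $f$ with two properties.

- The field and its first three spatial derivatives are continuous, and these three derivatives are bounded.
- There is a $C^1$ symmetric matrix function $M(t,x)$ with
$$I\preceq M\preceq C^2I,\qquad \dot M+F^{\top}M+MF\preceq-2\alpha M. \tag{3}$$

The sizes of the derivative bounds are not prescribed. In the notation of [1], $C^2=\overline m/\underline m$. Put
$$c=\log C,\qquad T=c/\alpha .$$
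By (3), the nominal flow shrinks $M$-lengths by the factor $e^{-\alpha(t-s)}$, and $\|D\phi_{s,t}\|\le Ce^{-\alpha(t-s)}$. So $T$ is the longest time for which the certificate allows a Euclidean length not to shrink.

**Lemma 1 (Bounded Deviation).** For $f\in\mathcal C_n$ there are random variables $Z_{s,t}$ with $\sup_{s\le t}\mathbb EZ_{s,t}^2<\infty$ and $\sup_x|\Phi_{s,t}(x)-\phi_{s,t}(x)|\le Z_{s,t}$.

*Proof.* Let $dO=-O\,dt+dL$ with $O_s=0$. Then $x-O$ solves the nominal equation with an input bounded by $(1+\|F\|_\infty)|O|$. By the nonlinear variation of constants formula, we may take
$$Z_{s,t}=|O_t|+C(1+\|F\|_\infty)\int_s^te^{-\alpha(t-u)}|O_u|\,du .$$
The second moments of $O$ are bounded. ∎

### 3.2 Incremental Stability under Common Noise

Two solutions $x_t,x'_t$ driven by the same noise *synchronize* if $|x_t-x_t'|\to0$. The top Lyapunov exponent is
$$\Lambda(x_0)=\limsup_{t\to\infty}t^{-1}\log\|D\Phi_{0,t}(x_0)\|.$$

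**Lemma 2 (Scalar Synchronization Rate).** For $f\in\mathcal C_1$, the number
$$r(f)=\liminf_{t\to\infty}\Big(-\frac1t\,\mathbb E\int_0^tF(s,x_s)\,ds\Big)$$
is positive and is the same for all square-integrable initial states. For any points $x_0\ne x_0'$, almost surely
$$\Lambda(x_0)=\limsup_{t\to\infty}t^{-1}\log|x_t-x'_t|=-r(f).$$

*Proof.* After subtracting a nominal trajectory, we may assume $f(t,0)=0$. Choose $R$ with $R^2\ge16\sup\mathbb EZ_{s,t}^2$, and put $V(w)=\min(1,R^2/w^2)$. Fix $z_0\ne0$ in the support of $\nu$. Choose $h$ with $Ce^{-\alpha h}\le\min(1/4,|z_0|/(16R))$. We claim that, for some $c_0>0$ and all $s,w$,
$$\mathbb EV(w_0)\le(1-c_0)V(w),\qquad w_0=\Phi_{s,s+h}^{-1}(w). \tag{4}$$

Suppose first that $|w|\ge R$. We have $|w|\le|w_0|/4+Z_{s,s+h}$. The event $Z_{s,s+h}>|w|/2$ has probability at most $V(w)/4$. Outside it, $|w_0|\ge2|w|$, so $V(w_0)\le V(w)/4$.

For $|w|<R$, consider two events, on both of which the Brownian increments over the block are uniformly small.

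- There is no jump. Then the image of $[-2R,2R]$ lies within $|z_0|/4$ of $0$.
- There is one jump, close to $z_0$ and near the end of the block. Then that image lies within $|z_0|/2$ of $z_0$.

Since $F$ is bounded, these events can be chosen with positive probabilities independent of $s$. The two target intervals are disjoint. On one of the events, therefore, $|w_0|>2R$ and $V(w_0)\le1/4$. This proves (4).

The flow is increasing, so $|\Phi(x)-\Phi(x')|$ is the measure of the set of $w$ for which $\Phi^{-1}(w)$ lies between $x$ and $x'$. Iterating (4) over independent blocks and integrating in $w$ gives constants $K,c_1>0$ with
$$\mathbb E|\Phi_{s,t}(x)-\Phi_{s,t}(x')|\le K(1+x^2+x'^2)e^{-c_1(t-s)}. \tag{5}$$

Now $\log D\Phi_{0,t}(x_0)=\int_0^tF(s,x_s)\,ds$. Since $F$ is Lipschitz in $x$, this integral differs from $\int_0^tF(s,x_s')\,ds$, and from $\log(|x_t-x_t'|/|x_0-x_0'|)$, by at most a constant times $\int_0^\infty|x_s-x_s'|\,ds$. The latter has finite mean by (5). Thus $r(f)$ does not depend on the initial state, and Jensen's inequality gives $r(f)\ge c_1$.

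By (5) and Lemma 1, the covariances of $F(s,x_s)$ decay exponentially. Hence its integral over $[0,t]$ has variance $O(t)$. Borel–Cantelli along $t=k^2$ and the boundedness of $F$ show that the integral differs from its mean by $o(t)$ almost surely. ∎

In the next lemma and in Section 4, $x_0$ has the *reference density* $p_0\propto\exp(-\sqrt{1+|x|^2})$, and $p_t$ is the density of $x_t$.

**Lemma 3 (Entropy Production).** Put
$$\mathcal E(t)=\frac{\gamma^2}{2}\int\frac{|\nabla p_t|^2}{p_t}+\lambda\int\mathrm{KL}(p_t^z\|p_t)\,\nu(dz).$$
For $f\in\mathcal C_n$,
$$\int_0^t\mathcal E(s)\,ds\le-\mathbb E\log\det D\Phi_{0,t}(x_0)+O(1)\qquad(t\to\infty). \tag{6}$$

*Proof.* We have $p_t(x)=\mathbb E[p_0(\Phi_{0,t}^{-1}x)\det D\Phi_{0,t}^{-1}(x)]$. Because the noise is additive, the first three derivatives of the flow and its inverse have deterministic bounds on bounded time intervals. On such intervals, $p_t>0$ and $|\nabla p_t|+\|\nabla^2p_t\|\le Kp_t$. In particular, $\log p_t$ grows at most linearly in $x$. The equation
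$$\partial_tp=-\operatorname{div}(fp)+\tfrac{\gamma^2}2\Delta p+\lambda\int(p^z-p)\,\nu(dz) \tag{7}$$
holds classically, and these bounds justify differentiating the entropy:
$$\frac d{dt}\Big(-\int p_t\log p_t\Big)=\int(\operatorname{div}f)\,p_t+\mathcal E(t).$$
The variance of $x_t$ is bounded by Lemma 1, so the entropy is bounded above. Integrate in time and apply Liouville's formula. ∎

## 4 Synchronization Theorems

### 4.1 Main Results

**Theorem 1 (Shot Noise Chaos Theorem).** Let $n\ge2$, and let the noise satisfy Assumption 1.

(a) Every $f\in\mathcal C_n$ satisfies, almost surely and for all $x_0$,
$$\Lambda(x_0)\le\alpha(\lambda T-1).$$
It also satisfies $\mathbb E\|D\Phi_{0,t}(x_0)\|^2\le C^2e^{(\lambda(C^2-1)-2\alpha)t}$. If $\lambda T<1$, all trajectories synchronize exponentially, almost surely.

(b) For every $\epsilon>0$ there is a time-periodic $f\in\mathcal C_n$, with a time-independent metric, such that for each $x_0$, almost surely,
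$$\liminf_{t\to\infty}t^{-1}\log\|D\Phi_{0,t}(x_0)\|\ge\alpha(\lambda T-1)-\epsilon .$$
For the same system,
$$\liminf_{t\to\infty}t^{-1}\log\mathbb E\|D\Phi_{0,t}(0)\|^2\ge\lambda(C^2-1)-2\alpha-\epsilon .$$

(c) If $\lambda T>1$, the system in (b) can be chosen so that, for some $\varrho>0$,
$$\limsup_{t\to\infty}|x_t-x_t'|\ge\varrho\quad\text{almost surely}$$
whenever $x_0-x_0'$ lies outside a fixed subspace of codimension two. For $n=2$ this covers every pair of distinct initial states.

*Proof.* Jumps are translations, and between jumps the flow is nominal. Therefore $\sup_x\|D\Phi_{0,t}(x)\|\le C^{N(t)+1}e^{-\alpha t}$. Part (a) follows from $N(t)/t\to\lambda$ and $\mathbb EC^{2N(t)}=e^{\lambda(C^2-1)t}$. Parts (b) and (c) are proved in Section 5.1. ∎

**Remark 1.** Part (a) is the usual dwell-time count. Its optimality means that almost every jump can be made to cost nearly the full factor $C$, even though the jumps are independent of the state. Theorem 1 concerns two perturbed trajectories, so it does not conflict with a bound on the distance from a nominal trajectory.

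The counting bound cannot be attained in all directions at once.

**Theorem 2 (Volume Contraction Theorem).** Let $n\ge1$, $\gamma=0$ and $f\in\mathcal C_n$, and let $x_0$ have the reference density. Then
$$r_n:=\liminf_{t\to\infty}\big(-t^{-1}\mathbb E\log\det D\Phi_{0,t}(x_0)\big)\ \ge\ \min\Big\{\frac{n\alpha}2,\ \frac1{2\lambda T^2}\Big\}.$$
For $n=1$, $r_1$ is the almost sure rate $r(f)$.

*Proof.* The function $\theta=\frac12\log\det M$ takes values in $[0,nc]$. Taking the trace of (3) against $M^{-1}$ gives $\dot\theta+\operatorname{div}f\le-n\alpha$. By Pinsker's and Jensen's inequalities, the expected rate of change of $\theta(t,x_t)$ due to jumps is
$$\lambda\iint\theta\,(p_t^z-p_t)\,dx\,\nu(dz)\le nc\sqrt{\lambda\mathcal E(t)/2}.$$
Since $\theta$ is bounded,
$$-\mathbb E\log\det D\Phi_{0,t}\ge n\alpha t-nc\int_0^t\sqrt{\lambda\mathcal E(s)/2}\,ds-nc .$$
Combining this with (6) gives $r_n\ge0$ and $r_n+nc\sqrt{\lambda r_n/2}\ge n\alpha$. One of the two summands is at least $n\alpha/2$. ∎

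### 4.2 For Scalar Systems

Define the slowest synchronization rate by $r_*=\inf\{r(f):f\in\mathcal C_1\}$.

**Theorem 3 (Scalar Lévy Synchronization Theorem).** Let $n=1$, and fix $\alpha$, $C$ and a jump law $\nu$ as in Assumption 1.

(a) Suppose $\int z\,d\nu\ne0$. If $\lambda$ and $\gamma$ vary so that $\sigma/|b|\to0$, then
$$r_*=(1+o(1))\,\frac{2\pi^2\sigma^2}{b^2T^2}.$$
The same formula holds if the infimum is restricted to autonomous systems.

(b) Suppose $\int z\,d\nu=0$, and put $K_\nu=\frac12+\eta(\int z^2d\nu)^{-1/2}$. For all $\lambda$ and $\gamma$,
$$r_*\ge\min\Big\{\frac{\sigma^2}{32\eta^2},\ \frac{\alpha}{8CK_\nu}\Big\}.$$

**Remark 2.** For pure shot noise with jumps of one fixed value, part (a) reads
$$r_*\sim\frac{8\pi^2\alpha^2}{\lambda\log^2(\overline m/\underline m)}\qquad(\lambda\to\infty).$$
In general, the white and shot variances enter (a) through their sum, which is a counterpart of the Lévy–Khintchine decomposition emphasized in [1]. The roles of the two noises are different here, however. In this regime, more frequent jumps slow the worst case, and white noise speeds it up.

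**Remark 3.** The constant has an informal explanation. To balance the mean of the noise, the nominal flow must run through the bulk of $p_t$ at speed $-b$. It can do so without contracting for a time of at most $T$. This confines the bulk to a length $|b|T$, on which the least Fisher information is $4\pi^2/(bT)^2$. The proof must allow for densities that oscillate on the scale of one jump and for systems that vary arbitrarily fast. We therefore smooth the density and work along nominal trajectories.

We suppress $t$ where possible. Let $U_z$ be the uniform law between $0$ and $z$, with $U_0=\delta_0$. Define
$$\rho_z=p*U_z,\qquad \rho=\int\rho_z\,\mu(dz),$$
$$I_z=\frac{2\,\mathrm{KL}(p^z\|p)}{z^2}\quad(z\ne0),\qquad I_0=\int\frac{p'^2}{p},\qquad \varepsilon^2=\int I_z\,\mu(dz).$$
Then $\mathcal E=\sigma^2\varepsilon^2/2$, and (6) gives
$$r(f)\ge\frac{\sigma^2}2\,\mathcal I,\qquad \mathcal I:=\liminf_{t\to\infty}\frac1t\int_0^t\varepsilon^2. \tag{8}$$

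Equation (7) can be written as $\partial_tp+(fp+j)'=0$, with the current
$$j=\lambda\int z\rho_z\,\nu(dz)-\frac{\gamma^2}2p'.$$
For a locally Lipschitz function $G(t,x)$ with $G_x$ bounded on bounded time intervals, it follows that
$$\frac d{dt}\int Gp=\int\dot Gp+\int G_xj. \tag{9}$$
We use (9) in integrated form, either with $\dot G$ bounded or as an upper bound when $\dot G\le0$. A spatial cutoff justifies both uses.

**Lemma 4 (Current Estimates).** The following hold at every time.

(i) $\|\rho\|_\infty\le\varepsilon/2$, and the distribution functions of $p$ and $\rho$ differ by at most $\eta\varepsilon/2$.

(ii) $\|j-b\rho\|_1\le K_\nu\sigma^2\varepsilon$.

(iii) If $b>0$ and $G$ is bounded and Lipschitz, then
$$-b\int G_x\rho\le\frac{b^2\varepsilon^2}2+\frac12e^{\eta\|G\|_\infty/b}\int G^2p .$$

*Proof.* For $z\neq0$ we have $\rho_z'=(p-p^z)/z$, so Pinsker's inequality gives $\|\rho_z'\|_1\le\sqrt{I_z}$. For $z=0$ the same bound is Cauchy–Schwarz. Hence $\|\rho_z\|_\infty\le\sqrt{I_z}/2$. The distribution functions of $p$ and $\rho_z$ differ at $x$ by at most $|z|\rho_z(x)$. Averaging over $\mu$ proves (i).

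For (ii), compare both $\rho_z$ and $\rho_{z'}$ with $p*U_z*U_{z'}$. This gives $\|\rho_z-\rho_{z'}\|_1\le\frac\eta2(\sqrt{I_z}+\sqrt{I_{z'}})$, and so
$$\|j-b\rho\|_1\le\frac{\lambda\eta}2\int|z|\big(\sqrt{I_z}+\varepsilon\big)\nu(dz)+\frac{\gamma^2}2\sqrt{I_0}.$$
Now use Cauchy–Schwarz together with $\lambda\int z^2I_z\,d\nu+\gamma^2I_0=\sigma^2\varepsilon^2$ and $\lambda\int z^2d\nu\le\sigma^2$.

For (iii), note that $\int G_x\rho_z=z^{-1}\int G(p^z-p)$. Apply the second inequality in (1) with $\psi=-zG/b$, and use $e^\psi-1-\psi\le\frac12\psi^2e^{|\psi|}$. Multiplying by $b^2/z^2$ gives
$$-b\int G_x\rho_z\le\frac{b^2I_z}2+\frac12e^{\eta\|G\|_\infty/b}\int G^2p .$$
For $z=0$ this follows by integration by parts and Young's inequality. Average over $\mu$. ∎

Let $Q_t$ be the distribution function of $\rho_t$. Fix $S>T$, so that $q=Ce^{-\alpha S}<1$, and define
$$w(t)=\int Q_{t+S}(\phi_{t,t+S}(x))\,p_t(x)\,dx .$$
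Small $w$ means that, within time $S$, the nominal flow carries almost all the mass to the left of the current law.

**Lemma 5 (Transit Estimate).** If $b>0$, then
$$b(1-q)\int_0^tw\le(b\eta+2CK_\nu\sigma^2)\int_0^{t+S}\varepsilon+O(1)\qquad(t\to\infty).$$

*Proof.* Consider
$$G(t,x,x')=\Big(\int_{x'}^{\phi_{t,t+S}(x)}\sqrt{M(t+S,v)}\,dv\Big)^+,\qquad E=\{x'<\phi_{t,t+S}(x)\}.$$
Move $x$ along the nominal flow at time $t$, and $x'$ along the nominal flow at time $t+S$. Both endpoints of the integral then follow nominal trajectories, so $\dot G\le0$. Moreover, (3) gives
$$0\le G_x\le q1_E,\qquad -C1_E\le G_{x'}\le-1_E .$$
Apply (9) in both variables to the density $p_t(x)p_{t+S}(x')$, and use Lemma 4(ii):
$$\frac d{dt}\iint G\,p_tp_{t+S}\le bq\,(\rho_t\otimes p_{t+S})(E)-b\,(p_t\otimes\rho_{t+S})(E)+CK_\nu\sigma^2\big(\varepsilon(t)+\varepsilon(t+S)\big).$$
The second probability equals $w(t)$. The sections of $E$ are half-lines, so Lemma 4(i) bounds the first by $w(t)+\frac\eta2(\varepsilon(t)+\varepsilon(t+S))$. Integrate, using $G\ge0$. ∎

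*Proof of Theorem 3.* The upper bound in (a) is proved in Section 5.2. For the lower bound, reflect the state if necessary so that $b>0$. Put $\omega=\sigma/b$, and assume $\omega\le1$. Fix $S>T$ and $0<k<\pi/S$. Below, $K$ denotes constants depending only on $\alpha,C,\nu,S,k$. Since $b\le K\sigma^2$, we have $1/b\le K\omega^2$.

By (8), we may assume $\mathcal I\le4\pi^2/(bT)^2$. Choose $t_i\to\infty$ with $t_i^{-1}\int_0^{t_i+S}\varepsilon^2\to\mathcal I$. Write $\langle\cdot\rangle$ for the upper limit of time averages over $[0,t_i]$. Then $\langle\varepsilon\rangle\le K/b$, and Lemma 5 gives $\langle w\rangle\le K\omega^2$.

Let $\chi(v)=\min(v/\omega,1)$, and define a smoothed time to exit from the bulk:
$$A(t,x)=\int_t^{t+S}\chi\big(Q_u(\phi_{t,u}(x))\big)\,du .$$
It satisfies
$$0\le A\le S,\qquad 0\le A_x\le\frac C{2\omega}\int_t^{t+S}\varepsilon,$$
$$1+\dot A=\chi\big(Q_{t+S}(\phi_{t,t+S}(x))\big)+1-\chi(Q_t(x))\ge0 .$$
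By Lemma 4(i), $\int(1+\dot A)p_t\le w(t)/\omega+\omega+\eta\varepsilon(t)/2$. Therefore
$$\Big\langle\int(1+\dot A)p\Big\rangle\le K\omega. \tag{10}$$

Now set $G=2k\tan(k(S/2-A))$. This function is bounded by $K$, because $k<\pi/S$. It satisfies
$$\dot G=-\big(2k^2+\tfrac12G^2\big)\dot A\ge2k^2+\tfrac12G^2-K(1+\dot A).$$
Insert this into (9) and apply Lemma 4(ii) and (iii). The two terms containing $\int G^2p$ cancel up to $K/b$, which leaves
$$\frac d{dt}\int Gp\ge2k^2-\frac{b^2\varepsilon(t)^2}2-K\int(1+\dot A)p-\frac Kb-\frac{K\sigma^2}\omega\,\varepsilon(t)\int_t^{t+S}\varepsilon .$$
The left side has time average zero. By Cauchy–Schwarz, the last term has average magnitude at most $K\sigma^2\mathcal I/\omega\le K\omega$. With (10), this gives $b^2\mathcal I/2\ge2k^2-K\omega$. By (8),
$$r(f)\ge\omega^2(2k^2-K\omega),$$
uniformly in $f$. Let $\omega\to0$, and then let $k\to\pi/T$ with $T<S<\pi/k$.

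For (b), let $y_t$ be a nominal trajectory and put $G(t,x)=|\int_{y_t}^x\sqrt{M(t,v)}\,dv|$. Then $\dot G\le-\alpha G$ and $|G_x|\le C$. Since $b=0$, (9) and Lemma 4(ii) give
$$\frac d{dt}\int Gp\le-\alpha\int Gp+CK_\nu\sigma^2\varepsilon .$$
The bound $\|\rho\|_\infty\le\varepsilon/2$ implies
$$\int Gp\ge\int|x-y_t|\,\rho\,dx-\eta\ge\frac1{2\varepsilon}-\eta .$$
Average in time and use Jensen's inequality. This shows that $\mathcal I>0$ and
$$\frac1{2\sqrt{\mathcal I}}-\eta\le\frac{CK_\nu\sigma^2}\alpha\sqrt{\mathcal I}.$$
Thus either $\mathcal I\ge1/(16\eta^2)$ or $\mathcal I\ge\alpha/(4CK_\nu\sigma^2)$. Apply (8). ∎

## 5 Extremal Examples

### 5.1 2D Nonlinear System

We prove Theorem 1(b) and (c). A jump will carry the state from a small core, where the metric is small, to a region where it is large. The nominal flow then folds the state back into the core with almost no loss of tangent length.

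By Fubini's theorem, we can choose orthonormal coordinates in which $z_1\ne0$ for $\nu$-almost every $z$. It suffices to treat $n=2$, since the remaining coordinates may follow $\dot x_i=-\alpha x_i$.

There are three small parameters. We first fix a period $\tau$ and a core radius $a$, and then let $\kappa\to0$. Put $R=\log(1/\kappa)$. The notation $O^*$ hides powers of $R$ and constants independent of $\kappa$.

**Step 1: the metric.** Choose a smooth odd function $s$ such that

- $s'=1$ on $[-a,a]$, and $s'=C$ outside $[-K_0a,K_0a]$;
- $0\le xs''(x)\le s'(x)/2$ for all $x$.

This is possible with $K_0$ depending only on $C$: let $\log s'$ increase with slope at most $1/2$ as a function of $\log|x|$.

Put $u=(s(x_1),x_2)$ and $M=\operatorname{diag}(s'(x_1)^2,1)$. Every system
$$\dot u=-\alpha u+g(t,u),\qquad D_ug+D_ug^\top\preceq0, \tag{11}$$
satisfies (3). In these coordinates, a jump moves $u$ by at most $C\eta$. Its Jacobian is $\operatorname{diag}(s'(x_1+z_1)/s'(x_1),1)$. Call a jump *large* if $|z_1|\ge(K_0+1)a$.

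When $g=0$, the first coordinate obeys $\dot x_1=f_1(x_1)=-\alpha s(x_1)/s'(x_1)$. Since $|s(x)|\le|x|s'(x)$, the conditions on $s$ give
$$-\alpha\le f_1'\le-\alpha/2. \tag{12}$$

**Step 2: folding by projections.** Let $\mathbf e=(\cos\kappa,\sin\kappa)$, $P=\lceil R/a\rceil$ and $J=P^2$. Measure angles from $\mathbf e$. For $1\le i<J$, consider the half-plane through $a\mathbf e$ whose outer normal has angle $i\pi/J-\pi/2$. Project successively onto these half-planes, and finally onto the line $\mathbb R\mathbf e$.

Each of the $J$ projections turns the ray $\{v\mathbf e:v>a\}$ about $a\mathbf e$ by $\pi/J$ and shortens it by the factor $\cos(\pi/J)$. The opposite ray stays fixed. On the line, the composition is therefore the fold
$$v\mapsto v\quad(v\le a),\qquad v\mapsto a-\varsigma(v-a)\quad(v>a),\qquad \varsigma=\cos^J(\pi/J).$$
Conjugating by $u\mapsto-u$ gives a fold at $-a$.

Now project the plane onto $\mathbb R\mathbf e$, and apply the two folds alternately, $P$ times each. The result is $u\mapsto\psi(\langle u,\mathbf e\rangle)\mathbf e$, where $\psi$ is piecewise affine and
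$$\varsigma^{2P}\le|\psi'|\le1,\qquad \varsigma^{2P}\to1\quad(\kappa\to0).$$
Each pair of folds reduces $|v|$ to at most $\max(a,|v|-2a)$, so $\psi([-R,R])\subset[-a,a]$. By induction, every bounded affine piece is mapped onto $[-a,a]$, and each fold adds at most two break points. The set $B$ of break points thus has at most $4P$ elements, none in $(-a,a)$. Any point that meets a fold point at an intermediate stage belongs to $B$.

**Step 3: the smooth system.** We replace each projection by a flow map. For a half-plane with outer unit normal $\mathbf n$ and signed distance $y$ from its boundary, use the time-$4R$ map of $\dot u=-\beta(y)\mathbf n$. Here $\beta$ is smooth and constant for large $y$, with
$$0\le\beta'\le2,\qquad \beta=0\text{ on }(-\infty,0],\qquad \beta(y)=y\text{ on }[\kappa^3,2R].$$
For the line, use a bounded odd version with $\beta(y)=y$ on $[-2R,2R]$.

These maps fix the origin, are nonexpansive, and have singular values at least $e^{-8R}$. On $|u|\le R$, each is within $\kappa^3$ of the exact projection. For a half-plane, the derivative is exact when $y<0$. When $y>0$ its error is at most $\kappa^3/y$, because a scalar flow has derivative $\beta(y_{\rm end})/\beta(y)$. For the line, the derivative error is $\kappa^4$.

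Let $\Psi$ be the composition of these $O^*(1)$ maps. For $|u|\le R$,
$$\Psi(u)=\psi(\langle u,\mathbf e\rangle)\mathbf e+O^*(\kappa^3). \tag{13}$$
Suppose also that $\operatorname{dist}(\langle u,\mathbf e\rangle,B)\ge\kappa$. Then each exact intermediate point is at distance at least $\kappa\varsigma^{2P+1}\sin(\pi/J)$ from the boundary of the next half-plane. This exceeds the accumulated position error by a factor $1/O^*(\kappa^2)$. The chain rule gives
$$D\Psi(u)=\psi'(\langle u,\mathbf e\rangle)\,\mathbf e\mathbf e^\top+O^*(\kappa^2). \tag{14}$$

Divide each period into a *passive phase* of length $\tau-\kappa$, in which $g=0$, followed by an *active phase* of length $\kappa$. Run the above flows consecutively in the active phase, using smooth bump functions of time. If $\tilde g$ is the resulting field and $t'$ is the time since that phase began, set $g=e^{-\alpha t'}\tilde g(t',e^{\alpha t'}u)$.

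Then (11) holds, and an active phase without jumps has the map $e^{-\alpha\kappa}\Psi$. The field $g$ and its derivatives are bounded, so the system belongs to $\mathcal C_2$.

**Step 4: most periods are good.** Let $u_j$ be the state at the start of period $j$, and $\tilde u_j$ the state at the end of its passive phase. Let $k_j$ be the number of jumps in the period. Call the period

- *ready* if $|u_j|\le a$;
- *regular* if $|\tilde u_j|\le R$ and its active phase has no jump;
- *good* if it is ready and regular, and $\operatorname{dist}(\langle\tilde u_j,\mathbf e\rangle,B)\ge\kappa$.

By (13), a regular period is followed by a ready one when $\kappa$ is small. The *frequency* of a property means the upper limit of its proportion among the first $j$ periods. All frequency bounds below hold almost surely.

Since $g(t,0)=0$,
$$|\tilde u_j|\le e^{-\alpha\tau j}|u_0|+C\eta e^{\alpha\tau}\sum_{i\ge0}e^{-\alpha\tau i}k_{j-i},$$
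where the i.i.d. sequence $k_j$ is extended to negative indices. The sum is stationary and ergodic, and it has exponential moments of all orders. Hence irregular periods have frequency $O(e^{-R}+\kappa)=O(\kappa)$.

Next, condition on the past at the start of a ready period. We claim that
$$\mathbb P\big(\operatorname{dist}(\tilde u_{j,1},B)\le2\kappa R\big)=O^*(\kappa). \tag{15}$$
Put $\zeta=a(1-e^{-\alpha\tau/4})/2$. If the first components of the passive jumps have total magnitude at most $\zeta$, then (12) gives $|\tilde u_{j,1}|\le a-\zeta$. The event in (15) cannot then occur.

Otherwise, among the $k$ passive jumps there is one with $|z_1|\ge\zeta/k$. Condition on $k$, on all the jump vectors, and on the times of the other jumps. The time of this jump is uniform in the passive phase. The final value of $x_1$ depends continuously on it, because translations commute. Except at the other jump times, the derivative of this dependence is
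$$\big(f_1(x_1)-f_1(x_1+z_1)\big)\times(\text{subsequent Jacobian}).$$
By (12), it has the sign of $z_1$ and magnitude at least $\alpha e^{-\alpha\tau}\zeta/(2k)$. Thus $\tilde u_{j,1}$ has conditional density $O(k)$. Since $|B|=O^*(1)$, this proves (15).

In a regular period, $|\langle\tilde u_j,\mathbf e\rangle-\tilde u_{j,1}|\le\kappa R$. The martingale law of large numbers now shows that periods that are not good have frequency $O^*(\kappa)$.

**Step 5: growth of tangent vectors.** Let $A_j$ be the Jacobian of period $j$ in the $u$ coordinates, and let $v_{j+1}=A_jv_j$ with $v_0\ne0$. The passive phase has Jacobian $e^{-\alpha(\tau-\kappa)}D_j$, where $D_j=\operatorname{diag}(d_j,1)$. By (12), $C^{-1}\le d_j\le Ce^{\alpha\tau/2}$. In a ready period, $d_j=1$ if there is no passive jump, and $d_j=C$ if there is exactly one and it is large. In a good period, (14) gives
$$A_j=e^{-\alpha\tau}\big(\psi'\,\mathbf e\mathbf e^\top D_j+O^*(\kappa^2)\big). \tag{16}$$

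Call $v$ *aligned* if its component orthogonal to $\mathbf e$ has length at most $\kappa^{1/4}|v|$. By (16), a good period has two properties.

- It maps $v$ to an aligned vector whenever $|\langle D_jv,\mathbf e\rangle|\ge\kappa^{3/2}|v|$.
- It preserves alignment, and it multiplies the length of an aligned vector by $e^{-\alpha\tau}d_j(1+o(1))$.

Alignment can be lost in other periods, but it is soon recovered. For a unit vector $(v^{(1)},v^{(2)})$, the numbers
$$d\,v^{(1)}\cos\kappa+v^{(2)}\sin\kappa,\qquad d\in\{1,C\},$$
cannot both have magnitude below $\kappa^{3/2}$. If they did, then $v^{(1)}=O(\kappa^{3/2})$, and hence $v^{(2)}=O(\kappa^{1/2})$. So for every $v_j$, one of two jump patterns is favorable: no jump at all, or a single jump that is large and passive. For small $a$, each pattern has probability bounded below independently of $\kappa$.

Let $E_j$ be the event that period $j$ is ready, $v_j$ is not aligned, and the favorable pattern occurs. On $E_j$, either the period is not good or alignment is regained. Alignment is lost only in periods that are not good, so $E_j$ has frequency $O^*(\kappa)$. By the martingale law of large numbers, unaligned vectors also have frequency $O^*(\kappa)$.

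In every period,
$$\log(|v_{j+1}|/|v_j|)\ge-O^*(1)-c\cdot\#\{\text{active jumps}\}.$$
The mean number of active jumps is $\lambda\kappa$. The exceptional periods therefore cost only $O^*(\kappa)$ per period on average.

Let $p_1=\lambda\tau e^{-\lambda\tau}\nu(\text{large})$ be the probability that a period has exactly one jump and that it is large. Let $p_2=1-e^{-\lambda\tau}-p_1$. The law of large numbers gives, almost surely,
$$\liminf_{j\to\infty}\frac{\log|v_j|}{j\tau}\ge-\alpha+\frac{c(p_1-p_2)}\tau-o(1)\qquad(\kappa\to0). \tag{17}$$
As $\tau,a\to0$, we have $p_1/\tau\to\lambda$ and $p_2/\tau\to0$. The coordinate change is bi-Lipschitz, and the bounded Jacobian $F$ controls the times between period ends. This proves the first assertion of (b).

**Step 6: mean square growth and separation.** Start at $u_0=0$ with $v_0=\mathbf e$. Restrict the expectation to paths on which every period is good and has either no jump or a single large one. By (15) and (16), each period multiplies the restricted second moment by at least
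$$e^{-2\alpha\tau}\big(e^{-\lambda\tau}+C^2p_1-o(1)\big).$$
As $\kappa\to0$ and then $\tau,a\to0$, the logarithm of this factor divided by $\tau$ tends to $\lambda(C^2-1)-2\alpha$. This completes (b).

For (c), choose the parameters so that the right side of (17) is positive. Step 5 remains valid if $A_j$ is replaced by $A_j+\Delta_j$, where $\Delta_j$ is determined by the end of period $j$ and
$$\|\Delta_j\|\le\min\big(\kappa^2,\tfrac12\|A_j^{-1}\|^{-1}\big).$$
The period maps have deterministic bounds on their second derivatives and inverse Jacobians. So there is $\varrho_0>0$ such that, whenever $|u_j'-u_j|\le\varrho_0$, this difference evolves by such a perturbed matrix.

Fix $j_0$ and start from $v_{j_0}=u'_{j_0}-u_{j_0}$, which is nonzero because the flow is invertible. Use these perturbed matrices until the distance first exceeds $\varrho_0$, and take $\Delta_j=0$ afterwards. By (17), $|v_j|\to\infty$ almost surely. Hence the distance exceeds $\varrho_0$ at some $j\ge j_0$. Since $j_0$ is arbitrary, (c) holds with $\varrho=\varrho_0/C$. ∎

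### 5.2 1D Nonlinear System

We prove the upper bound in Theorem 3(a) with an autonomous system. Assume $b>0$ and that $\sigma/b$ is small. Put
$$\ell=(b-\sigma\sqrt\alpha)T,\qquad a_0=\pi^2\sigma^2/\ell^2<\alpha .$$
Choose a smooth function $\Upsilon$ with $\Upsilon(v)=v$ for $v\le\alpha$, with $0\le\Upsilon'\le1$, and constant for $v\ge2\alpha$. Define
$$f(x)=-b-h(x),\qquad h'=\Upsilon(a_0+h^2/\sigma^2),\qquad h(0)=0 .$$
The derivatives of $f$ are bounded.

**Contraction.** On the interval $I=\{h'<\alpha\}$ we have
$$h(x)=\frac{\pi\sigma^2}\ell\tan\frac{\pi x}\ell,\qquad |h|<\sigma\sqrt\alpha .$$
In particular, $I$ has length less than $\ell$. We can therefore choose a smooth nondecreasing function $\theta$ with values in $[0,c]$ such that $\theta'=c/\ell$ on $I$ and $\theta'=0$ wherever $b+h\le0$. Then
$$f'+\theta'f=-h'-\theta'(b+h)\le-\alpha$$
both inside and outside $I$. This is (3) for $M=e^{2\theta}$, so $f\in\mathcal C_1$.

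**Rate.** The definition of $h$ gives $|(\log h')'|\le2\sqrt{2\alpha}/\sigma$. Hence
$$h'(x+z)\le\iota\,h'(x)\quad(|z|\le\eta),\qquad \iota=e^{2\eta\sqrt{2\alpha}/\sigma}.$$
Let $H(x)=\int_0^xh\ge0$. By Taylor's formula, the generator $\mathcal L$ of (2) satisfies
$$\mathcal LH\le-h^2+\tfrac12\iota\sigma^2h' .$$
Dynkin's formula then gives
$$\mathbb E\int_0^th(x_s)^2\,ds\le\tfrac12\iota\sigma^2\,\mathbb E\int_0^th'(x_s)\,ds+O(1).$$
Since $-F=h'\le a_0+h^2/\sigma^2$, it follows that $r(f)\le a_0+\iota\,r(f)/2$.

The limit $\sigma/b\to0$ forces $\lambda\to\infty$. Thus $\sigma\to\infty$, $\iota\to1$ and $\ell\sim bT$. Therefore
$$r(f)\le\frac{2a_0}{2-\iota}=(1+o(1))\frac{2\pi^2\sigma^2}{b^2T^2}.$$
This completes the proof of Theorem 3. ∎

## 6 Conclusion

Under common shot noise, the guarantee provided by a bounded contraction metric is governed by the time $T=\log(\overline m/\underline m)/(2\alpha)$. In dimension two and higher, the condition $\lambda T<1$ ensures synchronization, and when $\lambda T>1$ some time-periodic systems in the class are chaotic. Scalar systems need no dwell-time condition. Frequent biased jumps can still reduce their rate to order $1/\lambda$, with the constant given by Theorem 3.

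The planar examples are time-periodic, and their derivative bounds grow as they approach the optimum. We have not determined the optimal exponent for autonomous systems in higher dimensions, or under a prescribed Lipschitz bound. Synchronization at the critical value $\lambda T=1$ is also left open.
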